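# A Short Proof of Accelerated Rates for Convex Optimization under $(H_0,H_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lobanov (2026) showed that a convex $(H_0,H_1)$-smooth function can be minimized to accuracy $\varepsilon$ with $O\big(R\sqrt{H_0/\varepsilon}+(1+R\sqrt{H_1})(1+\log(\Delta_0/\varepsilon))\big)$ gradient queries, where $R$ and $\Delta_0$ bound the initial distance and gap. This result and its coordinate versions follow from one theorem about a randomized block method. We give a short, elementary proof of that theorem, with the same algorithm, parameters, assumptions and rate. The main observation is that the *square* of the usual potential, after a constant shift, can be normalized by the full acceleration weight. The theorem then follows from one supermartingale and a telescoping sum, without stopping times or phase-by-phase estimates. The proof also shows that the parameter switch and the weight safeguard can be removed from the method.

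## 1 Introduction

Acceleration is classically analyzed under a global bound on curvature. The $(H_0,H_1)$-smooth model lets the curvature grow with the gap $F(x):=f(x)-f^*$. For twice differentiable functions it reads
$$\|\nabla^2f(x)\|\le H_0+H_1F(x).\tag{1}$$
Lobanov (2026) obtained accelerated full-gradient and coordinate rates under a first-order form of (1). All of them are derived from Theorem 12 of that paper, which bounds the expected gap of a randomized block method after a single run that uses no function values.

The difficulty in that theorem is that the acceleration weight $A_k$ is random. The method pays for gap-dependent curvature by cutting $A_k$ after each sampled step. A bound on $\mathbb E[A_NF(x_N)]$ therefore does not directly give a useful bound on $\mathbb E[F(x_N)]$.

The original proof divides the potential by $A_k^\gamma$, with an exponent $\gamma<1$ that changes at a random time. It treats early and late changes separately, bounds a stopped potential, and compares the later weights with a deterministic envelope. This raises the question:

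> *Is there a single potential that controls the expected gap throughout the run?*

There is. With $\Phi_k:=A_kF(x_k)+\frac12\|v_k-x^*\|^2+120R^2$, where $v_k$ is the auxiliary sequence of the method, the ratio $\Phi_k^2/A_k$ contracts in conditional expectation at every iteration. It is also at least $480R^2F(x_k)$, whatever the value of $A_k$.

## 2 Related Work and Main Contributions

Table 1 compares the analyses closest to ours.

**Table 1.** Analyses of accelerated block methods under gap-dependent smoothness.

| Reference | Regularity | Expected gap in one run, without function values? | Uses a stopping time? | Needs a separate gap bound at the query point? |
|---|---|---|---|---|
| Podlipnova et al. (2026) | $C^2$ | no | yes | yes |
| Lobanov (2026) | differentiable | yes | yes | for the full-gradient method |
| This paper | differentiable | yes | no | no |

**Full-gradient methods.** The accelerated coupling and the unshifted potential go back to Nesterov (1983). Acceleration on the smaller $(L_0,L_1)$-smooth class is studied by Gorbunov et al. (2025), Vankov et al. (2025) and Rudomanov et al. (2026). Weights that grow first geometrically and then quadratically appear in El Bakkali El Kadi and Gorbunov (2026). Lobanov (2026) combines such weights with a correction based on the realized step, which resembles the movement-based step sizes of Ene et al. (2021).

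**Coordinate methods.** The classical theory is due to Nesterov (2012) and Nesterov and Stich (2017), among others. Podlipnova et al. (2026) treat gap-dependent curvature with deterministic weights and a stopped supermartingale. Their argument is concise, but its guarantee holds only with a prescribed probability. They pass to the expected gap by comparing objective values over logarithmically many runs, so their result does not imply the theorem considered here. To our knowledge, Lobanov's is the only earlier proof of that theorem.

**Contributions.** The algorithm, its parameters and the rates are Lobanov's. We also reuse ideas from that proof: the bounds on the correction, the step radius and the safeguard cost, and the use of a logarithm and a square root to measure weight growth. Our potential is a shifted square of the one used there before the switch.

What is new is the second-moment inequality of Lemma 7 and the resulting pathwise count of iterations. We also replace the gradient estimates of the full-gradient reduction by a three-line argument. Controlling the fluctuations of a process by its own terms is a familiar theme in stochastic optimization (Harvey et al., 2019; Liu et al., 2023). No result from any of these papers is used in our proofs.

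## 3 Problem setup

We minimize $f:\mathbb R^d\to\mathbb R$, which has a minimizer $x^*$ with value $f^*$. Norms are Euclidean. We are given a point $x^0$ and bounds $R>0$ and $\Delta_0$ with
$$\|x^0-x^*\|\le R,\qquad F(x^0)\le\Delta_0.$$

**Assumption 1 (Convexity).** $f$ is convex and differentiable on $\mathbb R^d$.

Split the coordinates into $n$ blocks. Let $V_\xi$ be the subspace spanned by block $\xi$, and let $\Pi_\xi$ be the orthogonal projection onto $V_\xi$, so that $\sum_\xi\Pi_\xi=I$.

**Assumption 2 (Block $(H_0,H_1)$-smoothness).** Each block $\xi$ has constants $H_{0,\xi},H_{1,\xi}\ge0$ such that
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\big(H_{0,\xi}+H_{1,\xi}F(x)\big)\|h\|^2$$
whenever $x\in\mathbb R^d$, $h\in V_\xi$ and $(2\sqrt3+\sqrt6)\sqrt{H_{1,\xi}}\,\|h\|\le1$.

Since $2\sqrt3+\sqrt6<6$, the last condition holds if $H_{1,\xi}\|h\|^2\le1/36$. We call $f$ *$(H_0,H_1)$-smooth* if Assumption 2 holds for the single block $\mathbb R^d$ with constants $H_0>0$ and $H_1\ge0$.

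Given sampling probabilities $p_1,\dots,p_n>0$, put
$$K_0:=\max_\xi\frac{H_{0,\xi}}{p_\xi^2},\qquad K_1:=\max_\xi\frac{H_{1,\xi}}{p_\xi^2}.\tag{2}$$
We write $\mathcal B$ for the closed ball of radius $3R$ about $x^0$, and $P_{\mathcal B}$ for the projection onto it.

## 4 Accelerated Algorithms

We state the block result first and then its specializations. Complete proofs are in Appendix A.

### 4.1 Block Setup

The following method is Algorithm 4 of Lobanov (2026). Its query and update weights are taken equal, as in Theorem 12 there.

> **Algorithm 1** (Lobanov's accelerated projected block-coordinate method)
>
> **Input:** $x^0$, $R$, $N$, $A_0$, probabilities $p$, and rules for $b_k$ and $c_k$.
>
> Set $x_0=v_0=x^0$. For $k=0,\dots,N-1$:
>
> 1. $y_k=(A_kx_k+b_kv_k)/(A_k+b_k)$.
> 2. Draw $\xi_k\sim p$ independently of the past, and set $g_k=\Pi_{\xi_k}\nabla f(y_k)/p_{\xi_k}$.
> 3. $v_{k+1}=P_{\mathcal B}(v_k-b_kg_k)$ and $h_k=\Pi_{\xi_k}(v_{k+1}-v_k)$.
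> 4. $a_k=A_k+b_k-c_kb_k^2\|h_k\|^2/(A_k+b_k)$.
> 5. $z_k=y_k+b_kh_k/(p_{\xi_k}a_k)$.
> 6. $A_{k+1}=\max\{A_0,a_k\}$ and $x_{k+1}=\big(a_kz_k+(A_{k+1}-a_k)x^0\big)/A_{k+1}$.
>
> **Return:** $x_N$.

An iteration costs one block gradient and no function values. Line 4 is the weight correction, and line 6 is the safeguard. To state the original parameters, set
$$\kappa:=1+128R\sqrt{K_1},\qquad \ell:=1+\log\frac{2\Delta_0}{\varepsilon},\qquad A_{\rm sw}:=\max\Big\{A_0,\min\Big\{\frac{\kappa^2}{4096K_0},\frac{4eR^2}{\varepsilon}\Big\}\Big\}.$$
The parameters are
$$A_0=\frac{R^2}{2\Delta_0},\qquad b_k=\frac{A_k}{1+64R\sqrt{c_k}+64\sqrt{K_0A_k}},\tag{3}$$
$$c_k=\begin{cases}4K_1,&\max_{j\le k}A_j<A_{\rm sw},\\ 4K_1\ell,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 3 (Block-gradient complexity; Lobanov, 2026, Theorem 12).** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. If $\Delta_0\le\varepsilon$ or $K_0=0$, then $F(x^0)\le\varepsilon$. If $\varepsilon\le\Delta_0$ and $K_0>0$, then Algorithm 1 with the parameters (3)–(4) satisfies $\mathbb E[F(x_N)]\le\varepsilon$ for every integer*
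$$\boxed{N\ \ge\ 1450\,R\sqrt{\frac{K_0}{\varepsilon}}+9\big(1+128R\sqrt{K_1}\big)\Big(1+\log\frac{2\Delta_0}{\varepsilon}\Big).}$$

For comparison, the explicit bound at the end of the original proof has $1024\sqrt e\approx1688$ and $16$ in place of $1450$ and $9$.

**Proof sketch.** We use the potential
$$\Phi_k:=A_kF(x_k)+\tfrac12\|v_k-x^*\|^2+120R^2.\tag{5}$$
Suppose line 4 multiplies the weight by $1-\tau$. Curvature consumes part of this saving, so our bound on the potential gains only a factor $1-\frac23\tau$. This does not pay for dividing $\Phi_k$ by the weight. It does pay for dividing $\Phi_k^2$ by the weight, since $(1-\frac23\tau)^2\le1-\tau$.

Squaring creates a quadratic error, and the shift $120R^2$ lets the descent of the step absorb it. This gives $\mathbb E[W_NF(x_N)]\le32R^2$, where $W_N=A_0\prod_{k<N}(1+b_k/A_k)$. The product $W_N$ is never cut, so it grows at the accelerated rate on every sample path.

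**Remark (A simpler method).** Let $K_0,\Delta_0>0$. Keep (3), take $c_k\equiv4K_1$, and replace line 6 by $A_{k+1}=a_k$, $x_{k+1}=z_k$. The method no longer depends on $\varepsilon$, and for every $N\ge1$,
$$\mathbb E[F(x_N)]=O\Big(\Delta_0\,2^{-N/(2\kappa)}+\frac{K_0R^2}{N^2}\Big).\tag{6}$$

### 4.2 Full-Gradient Setup

The full-gradient method of Lobanov (2026) has no projection. It is Algorithm 1 with one block and with $v_{k+1}=v_k-b_k\nabla f(y_k)$ in line 3.

**Theorem 4 (Full-gradient complexity; Lobanov, 2026, Theorem 5).** *Let $f$ be $(H_0,H_1)$-smooth and satisfy Assumption 1, and let $0<\varepsilon\le\Delta_0$. With the parameters (3)–(4) for $K_j=H_j$, the unprojected method reaches $F(x_N)\le\varepsilon$ with*
$$\boxed{N=O\Big(R\sqrt{H_0/\varepsilon}+\big(1+R\sqrt{H_1}\big)\big(1+\log(\Delta_0/\varepsilon)\big)\Big).}$$

### 4.3 Coordinate Setup

With singleton blocks, each query is one partial derivative.

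**Theorem 5 (Coordinate complexity; Lobanov, 2026, Theorem 6).** *Under the hypotheses of Theorem 4, run Algorithm 1 with singleton blocks, $p_i=1/d$, and the parameters (3)–(4) for $K_j=d^2H_j$. Then $\mathbb E[F(x_N)]\le\varepsilon$ with*
$$\boxed{N=O\Big(dR\sqrt{H_0/\varepsilon}+\big(1+dR\sqrt{H_1}\big)\big(1+\log(\Delta_0/\varepsilon)\big)\Big).}$$

## 5 Extension to Non-Uniform Sampling

Now let each coordinate have its own constants. The objective does not depend on coordinates with $H_{0,i}=0$ (Lemma 8), so we freeze them. If all coordinates are frozen, $x^0$ is optimal. Otherwise, let $S_j:=\sum_i\sqrt{H_{j,i}}$, summed over the remaining coordinates, and sample these with probabilities
$$p_i=\frac{\sqrt{H_{0,i}}}{2S_0}+\frac{\sqrt{H_{1,i}}}{2S_1}\quad\text{if }S_1>0,\qquad\qquad p_i=\frac{\sqrt{H_{0,i}}}{S_0}\quad\text{if }S_1=0.$$

**Theorem 6 (Non-uniform coordinate complexity; Lobanov, 2026, Theorem 9).** *Let Assumptions 1 and 2 hold with singleton blocks, and let $0<\varepsilon\le\Delta_0$. With these probabilities and the parameters (2)–(4), Algorithm 1 reaches $\mathbb E[F(x_N)]\le\varepsilon$ with*
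$$\boxed{N=O\Big(RS_0/\sqrt\varepsilon+(1+RS_1)\big(1+\log(\Delta_0/\varepsilon)\big)\Big).}$$

## 6 Discussion and Future Work

In the original analysis, $c_k$ is increased so that the normalization exponent $\gamma=1-2K_1/c_k$ can approach one. The squared potential allows exponent one for every $c_k\ge4K_1$. The switch (4) and the safeguard therefore enter our proof only as costs, which we bound in order to cover the original algorithm unchanged.

We do use the projection for randomized blocks. It remains to be seen whether the same expected-gap bound holds without it. The lower bounds, the $(L_0,L_1)$ refinement and the gap-independent rates of Lobanov (2026) are separate results and are not treated here.

## 7 Conclusion

The accelerated full-gradient and coordinate rates under $(H_0,H_1)$-smoothness follow from one inequality for a squared potential. The same inequality covers a simpler method that needs no target accuracy.

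# Appendix

## A Missing Proofs: The Upper Bounds

Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. These draws determine $A_k,b_k,c_k,x_k,v_k,y_k$, and $\mathbb E_k[g_k]=\nabla f(y_k)$. Every random variable below takes finitely many values.

**Lemma 7 (Squared potential).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with (3) and with any $c_k\ge4K_1$ determined by $\xi_0,\dots,\xi_{k-1}$. Then $0<a_k\le A_{k+1}\le A_k+b_k$, and the potential (5) satisfies*
$$\mathbb E_k\Big[\frac{\Phi_{k+1}^2}{A_{k+1}}\Big]\le\frac{\Phi_k^2}{A_k+b_k}.\tag{7}$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. Set
$$u:=v-x^*,\quad \delta:=v_+-v,\quad s:=-b\langle g,\delta\rangle,\quad Y:=(A+b)F(y),\quad \tau:=\frac{cb^2\|h\|^2}{(A+b)^2},$$
so that $a=(1-\tau)(A+b)$. We will compare $\Phi_+$ with $Q+X$, where
$$Q:=Y+\tfrac12\|u\|^2+120R^2,\qquad X:=\langle\delta,u\rangle+\tfrac23\|\delta\|^2-s.$$
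Here $Q$ is the potential at the query point. It is fixed before the block is drawn.

**Step 1: The correction is small.** Since $v,v_+\in\mathcal B$, both $\|u\|$ and $\|u+\delta\|$ are at most $4R$, and $\|h\|\le\|\delta\|\le6R$. The rule (3) gives $4096R^2cb^2\le A^2$ and $4096K_0b^2\le A$. Hence
$$\tau\le\frac{\|\delta\|^2}{4096R^2}<\frac1{100},\qquad a\ge0.99A>0,\qquad\frac{K_0b^2}{a}\le\frac1{4000}.\tag{8}$$
Since $A\ge A_0$, we have $a\ge(1-\tau)A_0$, and line 6 gives
$$a\le A_+\le A+b,\qquad (A_+-a)\Delta_0\le\tau A_0\Delta_0=\tfrac12\tau R^2.\tag{9}$$

**Step 2: The projection.** For every $w\in\mathcal B$ we have $\langle bg+\delta,\,v_+-w\rangle\le0$. We use this at $w=v$ and at $w=x^*+\delta/3$. The second point lies in $\mathcal B$ because $\|\delta\|/3\le2R$. The vector $v_+-w$ equals $\delta$ and $u+\frac23\delta$, respectively, so
$$\|\delta\|^2\le s,\qquad X+\tfrac13s\le-b\langle g,u\rangle.\tag{10}$$

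**Step 3: The local model.** The displacement $z-y=bh/(p_\xi a)$ lies in $V_\xi$ and satisfies $a\langle\nabla f(y),z-y\rangle=-s$. By (2), (8) and $K_1\le c/4$,
$$aH_{0,\xi}\|z-y\|^2\le\frac{\|\delta\|^2}{4000},\qquad H_{1,\xi}\|z-y\|^2\le\frac{cb^2\|h\|^2}{4a^2}=\frac{\tau}{4(1-\tau)^2}\le\frac\tau3.$$
As $4\tau/3<1/36$, Assumption 2 applies at $y$ to $t(z-y)$ for $t=1$ and $t=2$. Multiplying it by $a$ and using $aF(y)=(1-\tau)Y$ gives
$$0\le aF\big(y+t(z-y)\big)\le\Big(1-\tau+\frac{t^2\tau}{3}\Big)Y-ts+\frac{t^2\|\delta\|^2}{4000}.$$
Put $\lambda:=1-\frac23\tau$. The case $t=1$ is the first bound below. The case $t=2$, with $\|\delta\|^2\le s$, gives $1.999\,s\le1.01\,Y$ and hence the second:
$$aF(z)\le\lambda Y-s+\frac{\|\delta\|^2}{4000},\qquad s\le\frac8{15}Y.\tag{11}$$

**Step 4: The new potential.** Let $D:=\frac12\|u+\delta\|^2+120R^2\le128R^2$. Then
$$\begin{aligned}
0<\Phi_+&\overset{①}{\le}aF(z)+\tfrac12\tau R^2+D\\
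&\overset{②}{\le}\lambda(Y-s+D)+86\tau R^2+\frac{\|\delta\|^2}{4000}\\
&\overset{③}{\le}\lambda\big(Y-s+D+\tfrac16\|\delta\|^2\big)=\lambda(Q+X).
\end{aligned}\tag{12}$$
Here ① is convexity applied to line 6, together with (9). For ② we use (11), $-s\le-\lambda s$ and $(1-\lambda)D\le\frac{256}3\tau R^2$. For ③ we use (8) and $\frac{86}{4096}+\frac1{4000}<\frac\lambda6$.

**Step 5: Squaring.** Since $\|\delta\|^2\le s$, we have $|X|\le4R\sqrt s+s$. With $8R\sqrt s\le64R^2+s/4$ and (11), this gives
$$X^2\le s\,(4R+\sqrt s)^2\le s\big(80R^2+\tfrac54s\big)\le\tfrac23\,s\,(120R^2+Y)\le\tfrac23\,sQ.\tag{13}$$
Therefore, for every sampled block,
$$\frac{A+b}{A_+}\,\Phi_+^2\overset{①}{\le}(Q+X)^2\overset{②}{\le}Q^2+2Q\big(X+\tfrac13s\big)\overset{③}{\le}Q^2-2Qb\langle g,u\rangle.\tag{14}$$
Here ① follows from (12) and $\lambda^2\le1-\tau\le A_+/(A+b)$, ② from (13), and ③ from (10).

Line 1 gives $bu=A(y-x)+b(y-x^*)$. By convexity,
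$$\mathbb E_k\big[b\langle g,u\rangle\big]=\langle\nabla f(y),bu\rangle\ge A\big(F(y)-F(x)\big)+bF(y)=Q-\Phi.$$
So the right side of (14) has conditional mean at most $2Q\Phi-Q^2\le\Phi^2$. This proves (7). $\square$

The next fact is needed only for degenerate blocks.

**Lemma 8 (Flat blocks).** *Under Assumptions 1 and 2, if $H_{0,\xi}=0$, then $f$ does not depend on block $\xi$.*

*Proof.* At a minimizer, $\nabla f$ and $F$ vanish. By Assumption 2, any step in $V_\xi$ of admissible length therefore leads to another minimizer. Repeating such steps shows that all points of $x^*+V_\xi$ are minimizers. For any $x$, convexity now gives $\langle\nabla f(x),x^*+h-x\rangle\le0$ for all $h\in V_\xi$. This forces $\Pi_\xi\nabla f(x)=0$. $\square$

### A.1 Proof of Theorem 3

If $\Delta_0\le\varepsilon$, then $F(x^0)\le\varepsilon$. If $K_0=0$, then $f$ is constant by Lemma 8. Now let $\varepsilon\le\Delta_0$ and $K_0>0$. Then $\ell\ge1$, so $c_k\ge4K_1$ and Lemma 7 applies.

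**Step 1: The supermartingale.** Define
$$q_k:=b_k/A_k\in(0,1],\qquad W_0:=A_0,\qquad W_{k+1}:=(1+q_k)W_k.$$
The sequence $W_k$ increases, and $A_k\le W_k$ because $A_{k+1}\le(1+q_k)A_k$. Since $W_{k+1}$ is known before $\xi_k$ is drawn, (7) says that $W_k\Phi_k^2/A_k$ is a supermartingale. Its initial value is $\Phi_0^2$, and $\Phi_0\le121R^2$. Moreover,
$$\Phi_N^2\ge\big(A_NF(x_N)+120R^2\big)^2\ge480R^2A_NF(x_N).$$
Consequently,
$$\mathbb E\big[W_NF(x_N)\big]\le\frac{121^2}{480}R^2\le32R^2.\tag{15}$$
It remains to show that $W_N\ge32R^2/\varepsilon$ on every sample path.

**Step 2: Counting iterations.** For $0\le q\le1$ we have $q\le\log_2(1+q)$ and $q\le3(\sqrt{1+q}-1)$. The rule (3) and $A_k\le W_k$ therefore give
$$\begin{aligned}
1&=q_k\big(1+64R\sqrt{c_k}+64\sqrt{K_0A_k}\big)\\
&\le\big(1+64R\sqrt{c_k}\big)\log_2\frac{W_{k+1}}{W_k}+192\sqrt{K_0}\,\big(\sqrt{W_{k+1}}-\sqrt{W_k}\big).
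\end{aligned}$$
By (4), the coefficient of the logarithm equals $\kappa$ while $W_k<A_{\rm sw}$, and it never exceeds $\kappa\sqrt\ell$. Sum over $k<N$. With $\omega:=64\sqrt{K_0W_N}$ and $\log_2^+:=\max\{\log_2,0\}$, we obtain
$$N\le\kappa\log_2\frac{W_N}{A_0}+\kappa\sqrt\ell\,\log_2^+\frac{W_N}{A_{\rm sw}}+3\omega.\tag{16}$$

Suppose that $W_N<32R^2/\varepsilon$ on some path. The first term of (16) is then at most $\kappa\log_2(64\Delta_0/\varepsilon)\le5\kappa\ell$. The definition of $A_{\rm sw}$ gives $W_N/A_{\rm sw}\le\max\{\omega^2/\kappa^2,4\}$. Using $\log_2t\le t$ at $t=\sqrt{\omega/\kappa}$, the second term is at most
$$\max\big\{4\sqrt{\kappa\ell\omega},\ 2\kappa\sqrt\ell\big\}\le4\kappa\ell+\omega.$$
Since $256\sqrt{32}<1450$, it follows that
$$N\le9\kappa\ell+4\omega<9\kappa\ell+1450R\sqrt{K_0/\varepsilon}.$$
This contradicts the choice of $N$. Hence $W_N\ge32R^2/\varepsilon$ on every path, and (15) gives $\mathbb E[F(x_N)]\le\varepsilon$. $\square$

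**Justification of (6).** In Lemma 7, the bound $A\ge A_0$ is used only for (9), which is trivial when $A_+=a$. Thus (15) holds for the simpler method, and so does (16) without its middle term. One of the two remaining terms is at least $N/2$. On every path, therefore,
$$W_N\ge\min\Big\{A_02^{N/(2\kappa)},\ \frac{N^2}{384^2K_0}\Big\},$$
and (15) gives (6). $\square$

### A.2 Proof of Theorem 4

Run Algorithm 1 with one block, keeping the projection. There is no randomness, so Lemma 7 gives $\Phi_{k+1}\le\Phi_k\le121R^2$ for all $k$. Hence $\|v_{k+1}-x^*\|\le\sqrt2R$ and $\|v_{k+1}-x^0\|\le(1+\sqrt2)R<3R$.

A point outside $\mathcal B$ projects to the boundary of $\mathcal B$, so the projection never acts. The projected and unprojected methods thus have the same iterates, and Theorem 3 applies with $K_j=H_j$. $\square$

### A.3 Proof of Theorem 5

Restricting the single-block inequality to coordinate directions gives Assumption 2 for singleton blocks with $H_{j,i}=H_j$. For $p_i=1/d$, (2) gives $K_j=d^2H_j$. Apply Theorem 3. $\square$

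### A.4 Proof of Theorem 6

By Lemma 8, $f$ is a function of the unfrozen coordinates alone. The restriction of $x^*$ to these coordinates is a minimizer within distance $R$ of the restriction of $x^0$.

If $S_j>0$, then $p_i\ge\sqrt{H_{j,i}}/(2S_j)$ for every $i$. If $S_1=0$, then $K_1=0$. In all cases $\sqrt{K_j}\le2S_j$ for $j=0,1$, and Theorem 3 gives the claim. $\square$
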